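# Resilient Secondary Control for Microgrids with Frequency-trained Attention: One Intact Path and One Bit per Period

Claude

*Autonomous unpublished manuscript*

## Abstract

When a distributed energy source (DES) has as many misbehaving neighbors as normal ones, messages alone cannot tell it which reference is correct. We show that the sign of the grid frequency deviation supplies the missing information. We use a sampled single-frequency model in which attacks affect only messages, the nominal frequency and an operating range are known, and the leaders know the current total load. Suppose that every DES has one intact path from a leader that messages can traverse within a control period. Then a softmax protocol makes the frequency error summable and the power sharing error square-summable, for any number of colluding attackers, arbitrary false data and arbitrary load changes within the range. This includes attacks whose effects on the frequency cancel. The path condition is necessary. For droop control on complete layered networks of depth $h$, with $g$ normal and $f\ge g$ misbehaving agents per layer, the protocol attains the optimal order $h\log(1+f/g)$ of total squared error among deterministic protocols with one feedback bit per period. For droop control with bounded, zero-mean, identically distributed measurement noise, a variant retains exact asymptotic sharing at the price of an arbitrarily small frequency offset.

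## 1. Introduction

An islanded microgrid (MG) is usually controlled in three levels. Droop control balances the load, secondary control restores the frequency and shares active power among the DESs, and tertiary control computes the references. In a distributed implementation the references enter the communication network at a few leaders and are relayed by the DESs. A cascading failure or a coordinated attack can corrupt most of the messages that a DES receives. Li and Wang [1] call this the case of high-density misbehaving agents (HDMA).

Existing defenses fall into three classes.

1. Trimming algorithms [2, 3] and multi-path voting [4] tolerate arbitrary false data. Against $f$ attackers, reference tracking with these methods needs redundancy $2f+1$, which excludes HDMA.
2. Other methods add a protected resource, such as a hidden control layer [5], a power-line side channel [6] or message authentication [7].
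3. Trust-based methods weight neighbors by their history. They tolerate a malicious majority if each link comes with an informative trust observation [8], or if each agent has its own data on which to test its neighbors [9]. The DACC protocol of [1] needs neither. It applies a softmax to the discounted squared distances between an agent and its neighbors. Its analysis assumes static leaders and false data that stay, in filtered mean square, well outside the normal operating range, and it concerns ultimate boundedness.

The question behind [1] is whether secondary control can survive HDMA without additional trusted infrastructure. Its separation assumption excludes the most dangerous attacks, those that send plausible values. Without some further information such attacks cannot be defeated (Theorem 1).

Every DES already measures the grid frequency. At first sight this is of little help, because the frequency reveals only a weighted sum of the errors. An attacker can raise one DES and lower another without changing that sum. This article shows that the sign of the frequency deviation nevertheless suffices to remove every individual error. The contributions, all within the model of Section 2, are as follows.

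1. We keep the softmax of accumulated squared distances, but measure the distances from a target selected by the frequency. If the leaders know the load and each DES has an intact path that messages can traverse in one period, the total error over an infinite horizon is finite for every attack on the messages (Theorem 2). The protocol does not need to know the number of attackers.
2. We prove that, for deterministic protocols, neither the path condition nor the physical feedback can be dropped. We also determine the optimal total error on complete layered networks up to an absolute constant (Theorem 1 and Corollary 1).
3. We extend the guarantee to cascades that eventually stop and to economic dispatch with known strongly convex costs (Corollaries 2 and 3). With a small frequency offset, we extend it to noisy measurements and, for a sufficiently long period, to linearized networks with unequal local frequencies (Theorem 3 and Corollary 4).

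Several ingredients come from earlier work. Lemma 1 is the classical regret bound for exponential weights [10, 11], and Corollary 2 uses the fixed-share rule [12]. Squared loss is compared along the paths of a network in [13], where all agents see the true label. Power sharing is identified with a quadratic dispatch problem in [14], and frequency with a Lagrange multiplier in [15]. Our target is an exact penalty in the sense of [16]. The offset in Theorem 3 resembles that of leaky integral control [17], and Theorem 1 uses a simulation argument in the style of [18]. The new step is to combine the exact penalty with a constant regret bound along an unknown intact path, so that no follower ever needs to observe the true reference.

Section 2 formulates the problem, Section 3 gives the protocol, and Section 4 contains the results. Section 5 gives examples and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

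### 2.1 Notation

The projection of a real number $x$ onto $[-c,c]$ is $[x]_c$. We write $\operatorname{softmax}_j(\mathbf z)=e^{z_j}/\sum_p e^{z_p}$ and $0\ln0=0$. Control periods are indexed by $k=0,1,\dots$, and the argument $k$ is omitted when it is clear.

### 2.2 Graph theory

The communication digraph is $\mathcal G=\{\mathcal V,\mathcal E\}$, where $\mathcal V$ consists of the leaders $\mathcal L$ and the followers $\mathcal F$. The followers are the DESs connected to the MG. Follower $i$ has in-neighbors $\mathcal V_i^{in}$ and in-degree $d_i\ge1$. The largest in-degree is $d_{max}$.

The *complete layered network* $\mathcal G_{g,f,h}$, with $g,h\ge1$, has layers $\mathcal V^{(0)}=\mathcal L,\mathcal V^{(1)},\dots,\mathcal V^{(h)}$ of $g+f$ agents each. Its edges go from every agent of a layer to every agent of the next. On this network the DESs are identical, and at most $f$ agents per layer misbehave. It is the basic instance of the topology assumed in [1].

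### 2.3 Modelling of the MG system

The DESs share one frequency $\omega$, an idealization that is removed in Corollary 4. They obey

$$\tau\dot\omega=-\omega+\theta^c+\theta_i-m_iP_i,\qquad i\in\mathcal F. \tag{1}$$

Here $P_i$ is the active power, $m_i>0$ is the droop coefficient, and $\theta_i$ is the set-point measured from the center $\theta^c$ of the operating range. The case $\tau=0$ is the droop law of [1], and $\tau>0$ adds inertia.

The set-points and the total demand $P(k)=\sum_iP_i$, which includes losses, are constant during each period of length $t_s$. Let $\omega^l$ be the nominal frequency, and define

$$w_i=\frac{m_i^{-1}}{\sum_jm_j^{-1}},\qquad \theta^*(k)=\omega^l-\theta^c+\frac{P(k)}{\sum_jm_j^{-1}},$$

$$e_i=\theta_i-\theta^*,\qquad \bar e=\sum_iw_ie_i .$$

Let $\tilde\omega(k)$ be the value of $\omega-\omega^l$ at the end of period $k$. Averaging (1) with the weights $w_i$, and subtracting two copies of (1), gives

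$$\tilde\omega(k)=\rho\,\tilde\omega(k-1)+(1-\rho)\,\bar e(k),\qquad m_iP_i-m_jP_j=e_i-e_j, \tag{2}$$

where $\rho=e^{-t_s/\tau}$, and $\rho=0$ if $\tau=0$. Thus $e_i\to0$ for all $i$ gives both frequency restoration and proportional power sharing.

At the start of period $k$ the leaders obtain a reference $\theta^l(k)=\theta^*(k)+\zeta(k)$. The term $\zeta$ is the tertiary controller's error in estimating the demand. The agents then perform $R$ synchronous rounds of communication and apply their set-points. Physical measurements of the period become available afterwards.

### 2.4 Modelling of misbehaving agents

A fixed unknown set of edges is *corrupted*, and the other edges are *intact*. A misbehaving agent is one whose outgoing edges are all corrupted. Messages on corrupted edges are arbitrary. They may be missing or unbounded, differ between receivers, and depend on the protocol, the past and the entire load sequence.

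As in [1], a DES that remains connected runs its internal controller correctly, even if its transmissions are false. A DES with a failed controller is disconnected, and we count it as a leader with no intact outgoing edge.

Set $\pi_j^n=1$ for all leaders $j$ and all $n\ge 0$. For followers, set $\pi_i^0=0$ and

$$\pi_i^n=\frac1{d_i}\sum_{j:\ (j,i)\text{ intact}}\pi_j^{n-1},\qquad \pi_i=\pi_i^R. \tag{3}$$

Thus $\pi_i$ is the probability that a uniform backward random walk from $i$ reaches a leader within $R$ steps, using intact edges only.

**Assumption 1 (topology).** Every follower can be reached from a leader by an intact path with at most $R$ edges. Equivalently, $\pi_i>0$ for all $i\in\mathcal F$.

Under Assumption 1 we define

$$H=\sum_{i\in\mathcal F}w_i\ln\frac1{\pi_i}.$$

If every follower has an intact path with at most $h\le R$ edges, then $H\le h\ln d_{max}$.

**Assumption 2 (operating range).** The followers know $\omega^l$, $\theta^c$, and constants $B>0$ and $\bar\rho<1$ such that $\rho\le\bar\rho$ and $\theta^*(k),\theta^l(k)\in[-B,B]$ for all $k$.

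**Remark 1.** Nothing is assumed about the false data or the rate of change of the load. Unlike [1], we take $\omega^l$ to be known. This cannot be avoided for arbitrary attacks with $f\ge g$. Two groups of leaders could announce different nominal frequencies for the same load, and all messages and measurements would be the same whichever group was normal.

### 2.5 Problem formulation

**Definition 1 (LRET).** For a given graph and set of corrupted edges, a protocol achieves *leader-follower resilient exact tracking* if the following hold for $\zeta\equiv0$, every attack, and every load satisfying Assumption 2:

- Safety: $|\theta_i(k)|\le B$ for all $i\in\mathcal F$ and all $k$.
- Finite total error: $J:=\sum_{k\ge0}\sum_{i\in\mathcal F}w_ie_i(k)^2<\infty$.

*Problem.* Determine when LRET is possible, achieve it without knowing the corrupted edges, and find the smallest worst-case value of $J$.

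## 3. Resilient Protocol Design

We call the following protocol frequency-trained attention (FTA).

### 3.1 Weight design

In period $k$, each leader $j$ has $x_j^n=\theta^l(k)$ for all $n$, and each follower starts from $x_i^0=0$. In round $n=1,\dots,R$, agent $j$ transmits $x_j^{n-1}$. Follower $i$ projects what it receives from $j$ onto $[-B,B]$ and calls the result $v_{ij}^n$. A missing message is read as $0$. It then computes

$$x_i^n(k)=\sum_{j\in\mathcal V_i^{in}}a_{ij}^n(k)\,v_{ij}^n(k). \tag{4}$$

After the last round it sets $x_i=x_i^R$ and applies $\theta_i=(1-\gamma)x_i$, where $\gamma\in[0,1)$ is a parameter. All values $x_i^n$ lie in $[-B,B]$. Hence safety always holds, and $v_{ij}^n=x_j^{n-1}$ on intact edges.

At the end of the period, follower $i$ forms a target $y_i(k)\in[-\Lambda,\Lambda]$ from its frequency measurement. Each round has its own weights,

$$a_{ij}^n(k)=\operatorname{softmax}_j\big(-\sigma\mathbf r_i^n(k)\big),\qquad r_{ij}^n(k)=\sum_{t<k}\big(v_{ij}^n(t)-y_i(t)\big)^2 . \tag{5}$$

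Follower $i$ stores $Rd_i$ scores and transmits one scalar per round.

### 3.2 Parameter design

**Algorithm 1 (parameters and targets).** All followers use the same one of two modes.

- *Sign mode.* Let $s(k)=1$ if $\tilde\omega(k)\ge0$ and $s(k)=-1$ otherwise. Set
$$\gamma=0,\qquad \Lambda=\frac{3B}{1-\bar\rho}-B,\qquad y_i(k)=-\Lambda s(k).$$
- *Linear mode.* Let $z_i(k)$ be a local measurement of $\tilde\omega(k)$ whose zero-mean noise is bounded by $\nu$. Choose $\gamma\in(0,1)$ and set
$$\Lambda=B+\nu/\gamma,\qquad y_i(k)=[-z_i(k)/\gamma]_\Lambda .$$

In both modes, set $S=B+\Lambda$ and $\sigma=1/(2S^2)$.

**Remark 2.** In sign mode, a high frequency rewards the neighbors that proposed low values, and conversely. The value of $\sigma$ makes $\exp(-\sigma t^2)$ concave for $|t|\le S$. FTA therefore works in the concave center of the Gaussian kernel, whereas DACC relies on its tail.

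## 4. Main Results

We first establish limits for all deterministic protocols, and then show that FTA attains them.

### 4.1 Necessary conditions for LRET

In this subsection a protocol may use the graph, unlimited memory and arbitrarily long messages. It is deterministic, so it has no keys hidden from the attacker. It has *$Q$-level feedback* if the agents, apart from the leaders' knowledge of $\theta^l$, observe the grid only through one common symbol per period from an alphabet of size $Q$. Sign mode has $Q=2$, and $Q=1$ means that there is no feedback.

**Theorem 1.** Let $\zeta\equiv0$, and consider any deterministic protocol.

(a) If Assumption 1 fails, the protocol does not achieve LRET, even if all past physical quantities are revealed to all agents.

(b) Consider $\mathcal G_{g,f,h}$ with $f\ge g$, any $R$, and $Q$-level feedback. If $Q=1$, LRET fails for some choice of at most $f$ misbehaving agents per layer. If $Q\ge2$, there are such a choice, an attack and a load satisfying Assumption 2 for which

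$$J\ \ge\ \frac{B^2\,h\log_2(1+f/g)}{16\,(1+\log_2Q)} . \tag{6}$$

*Proof.* (a) Let $\pi_i=0$, and keep the corrupted edges silent. Then $\theta_i(k)$ is determined by earlier periods and does not depend on $\theta^*(k)$. Choose $\theta^*(k)\in\{-B,B\}$ as far as possible from $\theta_i(k)$. This gives $|e_i(k)|\ge B$ for all $k$.

(b) The proof has three parts.

• *Scenarios.* Let $b=\lfloor(g+f)/g\rfloor\ge2$ and $h'=\lceil h/2\rceil$. In each layer $n<h'$, fix disjoint groups $U_n^1,\dots,U_n^b$ of $g$ agents. A scenario is a vector $u=(u_0,\dots,u_{h'-1})\in\{1,\dots,b\}^{h'}$, so there are $K=b^{h'}$ scenarios.

In scenario $u$, the group $U_n^{u_n}$ is normal and the other $f$ agents of layer $n$ misbehave, for each $n<h'$. Later layers are normal. The reference is a sequence $\theta_u^*(k)\in\{-B,B\}$, chosen below. We call the collection of these $K$ sequences the table.

• *The attack.* For every $n<h'$ and every suffix $(u_n,\dots,u_{h'-1})$, the attacker simulates one copy of the group $U_n^{u_n}$. All copies run the protocol and receive the real feedback symbols. The leader copy $(u_0,\dots,u_{h'-1})$ is given the reference $\theta_u^*$. For $n\ge1$, copy $(u_n,\dots,u_{h'-1})$ receives the messages of copy $(c,u_n,\dots,u_{h'-1})$ on its edges from $U_{n-1}^c$, for each $c$. It receives nothing on its other edges.

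In scenario $u$, for $1\le n\le h'$ and $c\ne u_{n-1}$, the misbehaving group $U_{n-1}^c$ sends the messages of copy $(c,u_n,\dots,u_{h'-1})$. For $n=h'$ this is copy $(c)$. Misbehaving agents outside the groups are silent.

By induction on $n$, the real group $U_n^{u_n}$ has the same inputs as copy $(u_n,\dots,u_{h'-1})$, so it sends the same messages. In every scenario, layer $h'$ therefore receives the messages of copy $(c)$ from $U_{h'-1}^c$, for each $c$. Consequently, for a fixed table and a follower $i$ in layer $h'$ or later, $\theta_i(k)$ depends on $u$ only through the $k$ earlier feedback symbols.

• *Averaging.* Choose the table entries and the scenario independently and uniformly. Fix $k$ and condition on the entries of earlier periods. These determine the feedback history of each scenario, and so divide the scenarios into at most $Q^k$ classes.

Within a class $\mathcal C$, the set-point $\theta_i(k)$ does not depend on $u$. The average of $e_i(k)^2$ over $\mathcal C$ is therefore at least the empirical variance of $(\theta_u^*(k))_{u\in\mathcal C}$, whose expectation is $B^2(1-1/|\mathcal C|)$. Summing over the classes with weights $|\mathcal C|/K$ gives $\mathbb E\,e_i(k)^2\ge B^2(1-Q^k/K)$. Layers $h',\dots,h$ carry at least half of the weight, so

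$$\mathbb E\sum_iw_ie_i(k)^2\ge B^2/4\qquad\text{whenever }Q^k\le K/2. \tag{7}$$

If $Q=1$, then (7) holds for all $k$. LRET in every scenario would make the left side tend to zero by bounded convergence, a contradiction.

If $Q\ge2$, let $k_1\ge1$ be the number of periods covered by (7). Then $Q^{k_1}>K/2$, so $k_1(1+\log_2Q)\ge\log_2K$. Since $b^2\ge1+f/g$, we have $\log_2K\ge\frac h4\log_2(1+f/g)$. Some realization has $J\ge k_1B^2/4$, and it satisfies (6). ∎

### 4.2 Sufficient condition for LRET

**Theorem 2.** Under Assumptions 1 and 2, FTA in sign mode satisfies, for every attack, every load and every $T\ge1$,

$$\sum_{k<T}\Big[\sum_iw_ie_i(k)^2+\frac{2S}{3}|\tilde\omega(k)|\Big]\le2S^2H+\frac{2S\rho}{1-\rho}|\tilde\omega(-1)|+2S\sum_{k<T}|\zeta(k)|, \tag{8}$$

where $S=3B/(1-\bar\rho)$ and $\tilde\omega(-1)$ is the initial deviation. In particular, FTA achieves LRET. Hence, under Assumption 2, a deterministic protocol with sign feedback can achieve LRET if and only if Assumption 1 holds.

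Two lemmas support the proof. We state them for general losses, because Corollary 3 needs this form. A follower *uses the losses* $\ell_k$ if its scores in (5) are $\sum_{t<k}\ell_t(v_{ij}^n(t))$. The losses are *admissible* if each $\exp(-\sigma\ell_k)$ is concave on the interval onto which messages are projected. By Remark 2, the losses $(v-y_i(k))^2$ are admissible. Both lemmas hold along every trajectory, so the losses may depend on the agents' actions.

For a follower $i$ and a round $n$ with $\pi_i^n>0$, put $q_j=\pi_j^{n-1}/(d_i\pi_i^n)$ on intact edges $(j,i)$ and $q_j=0$ on corrupted edges. By (3), $q$ is a probability vector. Its relative entropy to the uniform vector, $D_i^n=\sum_jq_j\ln(d_iq_j)$, is nonnegative and satisfies

$$D_i^n+\sum_{j}q_j\ln\frac1{\pi_j^{n-1}}=\ln\frac1{\pi_i^n}. \tag{9}$$

Here and below, sums weighted by $q$ run over its support.

**Lemma 1.** If follower $i$ uses admissible losses $\ell_k$ and $\pi_i^n>0$, then

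$$\sum_{k<T}\ell_k(x_i^n(k))\le\sum_jq_j\sum_{k<T}\ell_k(x_j^{n-1}(k))+\frac{D_i^n}{\sigma}.$$

**Lemma 2.** If all followers use the same admissible losses and $\pi_i>0$, then

$$\sum_{k<T}\ell_k(x_i(k))\le\sum_{k<T}\ell_k(\theta^l(k))+\frac1\sigma\ln\frac1{\pi_i}.$$

The proofs of both lemmas are in the Appendix.

*Proof of Theorem 2.* The proof has three parts.

• *The communication network.* All followers use the same target $y=-\Lambda s$, and $\theta_i=x_i$. Both $|\theta^l-y|$ and $|\theta^*-y|$ are at most $S$, so $(\theta^l-y)^2\le(\theta^*-y)^2+2S|\zeta|$. Averaging Lemma 2 with the weights $w_i$ gives

$$\sum_{k<T}\Big[\sum_iw_i(\theta_i-y)^2-(\theta^*-y)^2\Big]\le2S^2H+2S\sum_{k<T}|\zeta|. \tag{10}$$

• *Individual and aggregate errors.* Since $\theta_i-y=e_i+(\theta^*-y)$ and $\sum_iw_i=1$,

$$\sum_iw_i(\theta_i-y)^2-(\theta^*-y)^2=\sum_iw_ie_i^2+2(\theta^*-y)\,\bar e. \tag{11}$$

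The cross term involves only the aggregate $\bar e$, which is the quantity that drives the frequency.

• *The grid.* The definition of $s$ and the bound $|\theta^*|\le B$ give

$$(\theta^*(k)-y(k))\,\tilde\omega(k)\ge(\Lambda-B)|\tilde\omega(k)|=(S-2B)|\tilde\omega(k)|.$$

By (2) and $|\theta^*-y|\le S$,

$$(1-\rho)(\theta^*(k)-y(k))\,\bar e(k)\ge(S-2B)|\tilde\omega(k)|-\rho S|\tilde\omega(k-1)|.$$

We have $2B=\frac23(1-\bar\rho)S\le\frac23(1-\rho)S$, and hence $S-2B-\rho S\ge(1-\rho)S/3$. Summing over $k$ yields

$$\sum_{k<T}(\theta^*-y)\,\bar e\ \ge\ \frac S3\sum_{k<T}|\tilde\omega(k)|-\frac{\rho S}{1-\rho}|\tilde\omega(-1)|. \tag{12}$$

Substituting (11) and (12) into (10) proves (8). Safety was shown in Section 3.1, and the necessity of Assumption 1 is Theorem 1(a). ∎

**Remark 3.** The bound limits the total damage, but not the time at which it occurs. An attacker can behave correctly for a long time before it acts. Errors in the loss estimate and unreported power injections enter only through $\zeta$, provided that $\theta^*$ remains in the operating range.

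Three corollaries follow. The first determines the price of HDMA.

**Corollary 1.** Consider $\mathcal G_{g,f,h}$ with $R\ge h$, $\rho=\bar\rho=0$ and $\zeta\equiv0$. Let $J^*$ be the infimum of the worst-case value of $J$ over deterministic protocols with two-level feedback. If $f<g$, then $J^*=0$. If $f\ge g$, then

$$\tfrac1{32}\,B^2h\log_2(1+f/g)\ \le\ J^*\ \le\ 13\,B^2h\log_2(1+f/g),$$

and FTA satisfies the upper bound.

*Proof.* If $f<g$, relaying the median of the previous layer gives every follower the exact reference. If $f\ge g$, the lower bound is (6). For the upper bound, (3) gives $\pi_i\ge(g/(g+f))^h$, so (8) yields $J\le18B^2h\ln(1+f/g)$. Finally, $18\ln2<13$. ∎

The second corollary covers cascades in which DESs trip and attackers move, possibly cutting every path for a while. Start from uniform weights, let $\eta_k=(k+2)^{-2}$, and replace (5) by

$$a_{ij}^n(k+1)=(1-\eta_k)\frac{a_{ij}^n(k)\,e^{-\sigma(v_{ij}^n(k)-y_i(k))^2}}{\sum_pa_{ip}^n(k)\,e^{-\sigma(v_{ip}^n(k)-y_i(k))^2}}+\frac{\eta_k}{d_i}. \tag{13}$$

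**Corollary 2.** Suppose that, from some unknown period $k_0$ on, the connected DESs and the corrupted edges are fixed and Assumptions 1 and 2 hold. Then sign mode with (13) satisfies (8) with the sums starting at $k_0$, with $\tilde\omega(k_0-1)$ in place of $\tilde\omega(-1)$, and with $H+R\ln\big(2(k_0+1)^2\big)$ in place of $H$.

*Proof.* Rule (13) gives $a_{ij}^n(k_0)\ge1/((k_0+1)^2d_i)$, and $\prod_{k\ge0}(1-\eta_k)=1/2$. Apply inequality (A.1) of the Appendix to the periods $k_0,\dots,T-1$. It shows that Lemma 1 holds on this window with $D_i^n$ increased by $\ln(2(k_0+1)^2)$. The induction in Lemma 2 adds this term at most $R$ times. The proof of Theorem 2 then applies on the same window. ∎

The third corollary shows that one bit per period also protects a dispatch with a different set-point for every DES. Let $\tau=0$. DES $i$ chooses a power set-point $p_i$ in a compact interval $\mathcal I_i$ and applies $\theta^c+\theta_i=\omega^l+m_ip_i$. By (1), $\tilde\omega$ is a positive multiple of $\sum_ip_i-P$.

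Suppose that the costs $C_i$ are twice continuously differentiable, with $C_i''\ge\alpha>0$ and $|C_i'|\le G$ on $\mathcal I_i$, and that all followers know the costs and intervals. Each demand $P(k)$ is feasible. The leaders know the minimizer $p^*(k)$ of $\sum_iC_i(p_i)$ subject to $\sum_ip_i=P(k)$ and $p_i\in\mathcal I_i$.

Run one instance of (4) for each DES $i$. In that instance the leaders send $p_i^*(k)$, and all values, including the default value $0$, are projected onto $\mathcal I_i$. Every follower uses the loss $C_i(v)+2Gs(k)v$ with $\sigma=\alpha/(9G^2)$. DES $i$ takes its own output of instance $i$ as $p_i$.

**Corollary 3.** In this setting, under Assumption 1 and for every attack,

$$\sum_{k\ge0}\Big[\frac\alpha2\sum_i(p_i-p_i^*)^2+G\Big|\sum_ip_i-P\Big|\Big]\le\frac{9G^2}{\alpha}\sum_i\ln\frac1{\pi_i}.$$

*Proof.* Each loss $\ell$ satisfies $\sigma(\ell')^2\le\alpha\le\ell''$, so it is admissible. The optimality conditions give a multiplier $\lambda$ such that $(C_i'(p_i^*)-\lambda)(v-p_i^*)\ge0$ for all $i$ and all $v\in\mathcal I_i$. Projecting $\lambda$ onto $[-G,G]$ preserves these inequalities. By strong convexity,

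$$\sum_i\big[C_i(p_i)-C_i(p_i^*)+2Gs\,(p_i-p_i^*)\big]\ge\frac\alpha2\sum_i(p_i-p_i^*)^2+(\lambda+2Gs)\Big(\sum_ip_i-P\Big).$$

The last term is at least $G|\sum_ip_i-P|$. Sum over $k$ and apply Lemma 2 to each instance. ∎

### 4.3 Noisy and local measurements

Sign mode requires all DESs to read the same sign, which is unrealistic when $\tilde\omega$ is very small. Linear mode removes this requirement. Let $\tau=0$, so that $\tilde\omega=\bar e$, and suppose that follower $i$ measures

$$z_i(k)=\bar e(k)+\xi_i(k)+\delta_i(k). \tag{14}$$

Let $\mathscr H_k$ be the history up to and including the load, reference, messages and set-points of period $k$. Given $\mathscr H_k$, each $\xi_i(k)$ has the same fixed zero-mean distribution on $[-\nu,\nu]$. In particular, the attacker cannot foresee this noise. The errors $\delta_i$ are arbitrary, and $\delta(k)=\max_i|\delta_i(k)|$. Define

$$\varepsilon(k)=\Big(\sum_iw_i(x_i(k)-\theta^*(k))^2\Big)^{1/2},\qquad\|u\|=\Big(\mathbb E\sum_{k<T}u(k)^2\Big)^{1/2}.$$

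**Theorem 3.** Under Assumptions 1 and 2, with $\tau=0$ and the measurement model (14), FTA in linear mode satisfies, for every attack and every $T$,

$$\|\varepsilon\|\le S\sqrt{2H}+\gamma^{-1/2}\|\zeta\|+2R\,\gamma^{-3/2}\|\delta\|, \tag{15}$$

where $S=2B+\nu/\gamma$. If $\|\zeta\|$ and $\|\delta\|$ are bounded in $T$, then almost surely $m_iP_i-m_jP_j\to0$ for all $i,j$, and $\limsup_k|\tilde\omega(k)|\le\gamma B$.

*Proof.* We may assume that $\|\delta\|<\infty$. Let $\bar\varepsilon=\sum_iw_i(x_i-\theta^*)$ and $\kappa=(1-\gamma)/\gamma$. Then

$$\bar e=(1-\gamma)\bar\varepsilon-\gamma\theta^*,\qquad\text{so}\qquad-\bar e/\gamma=\theta^*-\kappa\bar\varepsilon. \tag{16}$$

• *A common mean target.* Define

$$\bar y_i(k)=\mathbb E\big[y_i(k)\mid\mathscr H_k\big],\qquad\bar y(k)=\mathbb E\big[\,[\theta^*-\kappa\bar\varepsilon-\xi_i/\gamma]_\Lambda\mid\mathscr H_k\big].$$

The second quantity does not depend on $i$. Since projection is 1-Lipschitz, Jensen's inequality gives $\|\bar y_i-\bar y\|\le\beta:=\|\delta\|/\gamma$.

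For fixed $\theta^*$, the function $t\mapsto\mathbb E[\theta^*-t-\xi_i/\gamma]_\Lambda$ is nonincreasing and 1-Lipschitz. It equals $\theta^*$ at $t=0$, because the projection is inactive there. Hence $\theta^*-\bar y$ lies between $0$ and $\kappa\bar\varepsilon$, and

$$(\theta^*-\bar y)\,\bar\varepsilon\ge(\theta^*-\bar y)^2/\kappa. \tag{17}$$

• *Relaying with unequal targets.* The difference $(x-y_i)^2-(x'-y_i)^2$ is affine in $y_i$, and all the values $x_j^n(k)$ are $\mathscr H_k$-measurable. Taking expectations in Lemma 1 therefore gives

$$\|x_i^n-\bar y_i\|^2\le\sum_jq_j\|x_j^{n-1}-\bar y_i\|^2+D_i^n/\sigma .$$

For $\pi_i^n>0$, put $A_i^n=\big(\|\theta^l-\bar y\|^2+\sigma^{-1}\ln(1/\pi_i^n)\big)^{1/2}$. We claim that

$$\|x_i^n-\bar y\|\le A_i^n+2n\beta. \tag{18}$$

This is immediate for leaders, and so it holds for $n=0$. For a follower, the induction hypothesis, the Euclidean triangle inequality and (9) give

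$$\begin{aligned}\|x_i^n-\bar y_i\|&\le\Big(\sum_jq_j\big(A_j^{n-1}+(2n-1)\beta\big)^2+D_i^n/\sigma\Big)^{1/2}\\&\le\Big(\sum_jq_j(A_j^{n-1})^2+D_i^n/\sigma\Big)^{1/2}+(2n-1)\beta\\&=A_i^n+(2n-1)\beta .\end{aligned}$$

Adding $\|\bar y_i-\bar y\|\le\beta$ proves (18).

• *Closing the loop.* Write $A=\|\theta^*-\bar y\|$, $C=2S^2H$ and $\Gamma=\|\zeta\|+2R\beta$. By (18),

$$\|x_i-\bar y\|\le\big(A^2+2S^2\ln(1/\pi_i)\big)^{1/2}+\Gamma.$$

Squaring, averaging and using the concavity of the square root, we obtain

$$\sum_iw_i\|x_i-\bar y\|^2\le A^2+C+2\Gamma\sqrt{A^2+C}+\Gamma^2\le A^2+(\sqrt C+\Gamma)^2+2\Gamma A .$$

Expanding as in (11) and using (17), the left side is at least $A^2+\|\varepsilon\|^2+2A^2/\kappa$. Since $2\Gamma A-2A^2/\kappa\le\kappa\Gamma^2/2$ and $1+\kappa=1/\gamma$,

$$\|\varepsilon\|^2\le(\sqrt C+\Gamma)^2+\kappa\Gamma^2/2\le\big(\sqrt C+\gamma^{-1/2}\Gamma\big)^2 .$$

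This is (15). If its right side is bounded in $T$, then $\sum_k\varepsilon(k)^2<\infty$ almost surely. The remaining claims follow from (2) and (16). ∎

We finally drop the assumption of a single frequency. Consider droop control with lossless linearized power flows,

$$\dot\phi_i=\omega_i-\omega^l,\qquad\omega_i=\theta^c+\theta_i-m_iP_i,\qquad P_i=P_i^L(k)+(Y\phi)_i .$$

Here $Y$ is the symmetric Laplacian of a connected electrical network on $\mathcal F$, with $|\mathcal F|\ge2$. The local loads $P_i^L(k)$ are deterministic and sum to $P(k)$. At the end of each period, DES $i$ measures only $z_i=\omega_i-\omega^l+\xi_i$, with $\xi_i$ as above.

Let $M=\operatorname{diag}(m_i)$, let $\lambda_2$ be the smallest positive eigenvalue of $MY$, and put $\mu=e^{-\lambda_2t_s}$. For a vector $u$, let $|u|_\perp^2=\sum_iw_i(u_i-\sum_jw_ju_j)^2$. Define $\psi(0)=|M(P^L(0)+Y\phi(0))|_\perp$, and $\psi(k)=|M(P^L(k)-P^L(k-1))|_\perp$ for $k\ge1$.

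**Corollary 4.** In this network model, let Assumptions 1 and 2 hold, and let the period be long enough that

$$\chi:=\frac{2R}{\gamma^{3/2}\sqrt{\min_iw_i}}\cdot\frac{\mu}{1-\mu}\le\frac14 .$$

Then linear mode satisfies, for every attack and every $T$,

$$\|\varepsilon\|\le2S\sqrt{2H}+2\gamma^{-1/2}\|\zeta\|+2\chi\|\psi\|.$$

If $\|\zeta\|$ and $\|\psi\|$ are bounded in $T$, then almost surely, at the ends of the periods, $m_iP_i-m_jP_j\to0$ and $\limsup|\omega_i-\omega^l|\le\gamma B$.

*Proof.* The vector $\Omega=(\omega_i-\omega^l)_i$ has weighted mean $\bar e(k)$. Thus (14) holds with $\delta_i=\Omega_i-\bar e$, evaluated at the end of the period. The proof of (15) uses the grid only through (14), so (15) applies.

Within a period, $\dot\Omega=-MY\Omega$. The matrix $MY$ is self-adjoint and positive semidefinite for the inner product weighted by $w$, and its kernel consists of the constant vectors. Hence $|\Omega|_\perp$ contracts by at least the factor $\mu$ during each period.

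At the start of period $k\ge1$, $\Omega$ jumps by $\theta(k)-\theta(k-1)-M(P^L(k)-P^L(k-1))$. Also $|\theta(k)|_\perp\le\varepsilon(k)$. Let $\Delta(k)$ be the value of $|\Omega|_\perp$ at the end of period $k$. With $\Delta(-1)=\varepsilon(-1)=0$, we have for all $k\ge0$

$$\Delta(k)\le\mu\big(\Delta(k-1)+\varepsilon(k)+\varepsilon(k-1)+\psi(k)\big).$$

Therefore $\|\Delta\|\le\frac\mu{1-\mu}(2\|\varepsilon\|+\|\psi\|)$. Since $\delta\le\Delta/\sqrt{\min_iw_i}$, the last term of (15) is at most $\frac12\|\varepsilon\|+\chi\|\psi\|$. Rearranging gives the bound.

If $\|\zeta\|$ and $\|\psi\|$ are bounded in $T$, then $\varepsilon$ and $\delta$ tend to zero almost surely. The limits follow from (16) and $m_iP_i-m_jP_j=\theta_i-\theta_j-(\delta_i-\delta_j)$. ∎

## 5. Examples

Both examples are computed by hand. They use sign mode with $\rho=\bar\rho=0$ and $\zeta\equiv0$.

**An attack that cancels in the frequency.** Two identical DESs each have one intact and one corrupted leader channel. Let $R=1$ and $\theta^*\equiv0$. The corrupted channels send $+a$ to the first DES and $-a$ to the second, where $0<a\le B$. With equal weights the errors are $\pm a/2$, so the frequency is exactly nominal while the sharing is wrong.

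Let $u_i$ be the logarithm of the ratio of the corrupted channel's weight to the intact channel's weight at DES $i$. In one period, $u_1$ changes by $-\sigma(a^2-2ay)$ and $u_2$ changes by $-\sigma(a^2+2ay)$. Whatever the bits are, $u_1+u_2=-2\sigma a^2k$.

The bit equals $1$ exactly when $u_1\ge u_2$, and it changes $u_1-u_2$ by $-4\sigma a\Lambda s$. Hence $|u_1-u_2|\le4\sigma a\Lambda$, and

$$|e_i(k)|\le a\exp(2\sigma a\Lambda-\sigma a^2k).$$

The bit keeps the two false channels in balance, and the curvature of the loss then removes both.

**The 17-DES network of [1].** This network has depth 4, in-degree 9 in the first layer, and in-degree 5 in the other layers. Take $R=4$. Suppose that each connected DES retains a single intact edge from a leader or connected DES in the preceding layer, and that every other edge is corrupted. Then $\pi_i\ge1/(9\cdot5^3)$ and $H<7.03$. For every attack and every admissible load, Theorem 2 gives

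$$J\le127B^2,\qquad\sum_{k\ge0}|\tilde\omega(k)|\le64B .$$

## 6. Conclusion

In the sampled model studied here, exact secondary control under arbitrary message corruption is possible for a deterministic protocol precisely when each DES keeps one intact path from a leader that messages can traverse within a period. The sign of the frequency deviation replaces both a majority of normal neighbors and a separation assumption on the false data. On complete layered networks under droop control, the optimal total squared error with one-bit feedback is zero for $f<g$ and of order $B^2h\log(1+f/g)$ for $f\ge g$.

The exact guarantees require an accurate load estimate at the leaders and correct internal controllers in the connected DESs. Voltage dynamics, nonlinear transients between local frequencies, and operation without an informed leader are not treated.

## Appendix

### Proof of Lemma 1

Fix $i$ and $n$, and write $a_j=a_{ij}^n$, $v_j=v_{ij}^n$ and $x=x_i^n$. We treat (5) and (13) together, on a window $k_0\le k<T$. Rule (5) is the case $\eta_k=0$, with $a_j(0)=1/d_i$.

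Let $Z(k)=\sum_ja_j(k)e^{-\sigma\ell_k(v_j(k))}$. By (4) and concavity, $e^{-\sigma\ell_k(x(k))}\ge Z(k)$. For every $j$, the weight update gives

$$Z(k)\ge(1-\eta_k)\,\frac{a_j(k)}{a_j(k+1)}\,e^{-\sigma\ell_k(v_j(k))}.$$

Take logarithms, sum over the window, and average over $j$ with the weights $q_j$. Gibbs' inequality gives $\sum_jq_j\ln a_j(T)\le\sum_jq_j\ln q_j$, so

$$\sigma\sum_{k=k_0}^{T-1}\Big[\ell_k(x(k))-\sum_jq_j\ell_k(v_j(k))\Big]\le\sum_jq_j\ln\frac{q_j}{a_j(k_0)}-\sum_{k=k_0}^{T-1}\ln(1-\eta_k). \tag{A.1}$$

For $k_0=0$ and $\eta_k=0$, the right side is $D_i^n$. If $q_j>0$, the edge $(j,i)$ is intact, so $v_j=x_j^{n-1}$. ∎

### Proof of Lemma 2

Let $X_j^n=\sigma\sum_{k<T}[\ell_k(x_j^n(k))-\ell_k(\theta^l(k))]$. We show by induction on $n$ that $X_j^n\le\ln(1/\pi_j^n)$ whenever $\pi_j^n>0$. For leaders both sides are zero, which also settles $n=0$. For a follower $i$, Lemma 1, the induction hypothesis and (9) give

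$$X_i^n\le\sum_jq_jX_j^{n-1}+D_i^n\le\sum_jq_j\ln\frac1{\pi_j^{n-1}}+D_i^n=\ln\frac1{\pi_i^n}.$$

Taking $n=R$ proves the lemma. ∎

## References

[1] Y. Li, L. Wang, Distributed resilient secondary control for microgrids with attention-based weights against high-density misbehaving agents, arXiv:2409.11812 (2024).

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram, Resilient asymptotic consensus in robust networks, IEEE J. Sel. Areas Commun. 31 (2013).

[3] J. Usevitch, D. Panagou, Resilient leader-follower consensus to arbitrary reference values in time-varying graphs, IEEE Trans. Autom. Control 65 (2020).

[4] D. Dolev, The Byzantine generals strike again, J. Algorithms 3 (1982).

[5] Y. Chen et al., A FDI attack-resilient distributed secondary control strategy for islanded microgrids, IEEE Trans. Smart Grid 12 (2021).

[6] P. Danzi et al., Software-defined microgrid control for resilience against cyber attacks, arXiv:1802.02936 (2018).

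[7] N. H. Vaidya, L. Tseng, Byzantine consensus in directed graphs with message authentication, arXiv:2605.11309 (2026).

[8] M. Yemini, A. Nedić, A. Goldsmith, S. Gil, Characterizing trust and resilience in distributed consensus for cyberphysical systems, IEEE Trans. Robot. 38 (2022).

[9] J. Li, W. Abbas, X. Koutsoukos, Byzantine resilient distributed multi-task learning, NeurIPS (2020).

[10] J. Kivinen, M. K. Warmuth, Averaging expert predictions, EuroCOLT (1999).

[11] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press (2006).

[12] M. Herbster, M. K. Warmuth, Tracking the best expert, Mach. Learn. 32 (1998).

[13] M. Kearns, A. Roth, E. Ryu, Networked information aggregation via machine learning, arXiv:2507.09683 (2025).

[14] F. Dörfler, J. W. Simpson-Porco, F. Bullo, Breaking the hierarchy: Distributed control and economic optimality in microgrids, IEEE Trans. Control Netw. Syst. 3 (2016).

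[15] C. Zhao, U. Topcu, N. Li, S. Low, Design and stability of load-side primary frequency control in power systems, IEEE Trans. Autom. Control 59 (2014).

[16] S.-P. Han, O. L. Mangasarian, Exact penalty functions in nonlinear programming, Math. Program. 17 (1979).

[17] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, F. Dörfler, Robust decentralized secondary frequency control in power systems: Merits and tradeoffs, IEEE Trans. Autom. Control 64 (2019).

[18] M. J. Fischer, N. A. Lynch, M. Merritt, Easy impossibility proofs for distributed consensus problems, Distrib. Comput. 1 (1986).
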